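# A short proof of global convergence for the memoryless BFGS conjugate gradient projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Koorapetse and Kaelo for their derivative-free projection method MBCG. We assume only that the mapping is continuous and monotone on $\mathbb R^n$ and has a zero in the closed convex feasible set. The Lipschitz hypothesis of the original theorem is not needed. The proof bounds the product of two consecutive residual norms, and requires neither bounded search directions nor a lower bound on the step lengths. If the mapping is also Lipschitz continuous, the same bound shows that the fourth powers of the residual norms are summable.

**Keywords:** Monotone equations, Projection method, Conjugate gradient, Global convergence.

**AMS Subject Classification:** 65H10, 65K05, 90C56.

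**Contents**

1. Introduction
2. Motivation and the algorithm
3. Global convergence
4. Convergence rate
5. Conclusion

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex. We study the problem

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

for a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ that is monotone, meaning that

$$(F(x)-F(y))^T(x-y)\ge 0,\quad \forall x,y\in\mathbb R^n. \tag{1.2}$$

Many methods for (1.1) use the hyperplane projection step of Solodov and Svaiter [8], which Wang et al. [10] adapted to convex constraints. From an iterate $x_k$, a line search along a direction $d_k$ gives a point $z_k=x_k+\alpha_kd_k$. One then sets

$$x_{k+1}=P_\Omega[x_k-t_ku_k],\qquad u_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad t_k=u_k^T(x_k-z_k), \tag{1.3}$$

where $P_\Omega$ is the Euclidean projection onto $\Omega$, a nonexpansive map. We write $F_k=F(x_k)$ and $s_k=z_k-x_k=\alpha_kd_k$.

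Koorapetse and Kaelo [4] combined (1.3) with a hybrid conjugate gradient direction. Their main theorem [4, Theorem 3.5] states that the resulting method, MBCG, satisfies $\liminf_{k\to\infty}\|F_k\|=0$ when $F$ is monotone and Lipschitz continuous and (1.1) has a solution. They suppose that $\|F_k\|$ stays away from zero, bound $\{d_k\}$ separately for two branches of the hybrid parameter, and reach a contradiction through a lower bound on $\alpha_k$. One estimate in that argument needs repair (see Remark 3.5). We know of no other proof for MBCG.

General treatments of such methods were given by Gonçalves and Menezes [1], Ou and Li [7] and Jin et al. [3]. The shortest arguments we know for related methods are those of [3, Theorem 4.1] and Hamiss et al. [2, Theorems 1 and 2], and both papers include results without Lipschitz continuity. These arguments also rely on bounded directions. They finish either with a step length estimate or by extracting convergent subsequences of $\{x_k\}$ and $\{d_k\}$. In [3] the bound on the directions comes from the hypothesis $\|d_k\|\le\kappa\|F_k\|$, which MBCG does not enforce.

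Here we prove the theorem of [4] without bounding the directions. The line search bounds $\|d_k\|$ from below and the formula for $d_k$ bounds it from above, both in terms of residuals. Eliminating $\|d_k\|$ leaves a single inequality, from which the theorem follows directly and without Lipschitz continuity. Section 2 recalls the method and Section 3 contains the whole proof. Section 4 adds a rate for Lipschitz continuous $F$, and Section 5 concludes.

## 2. Motivation and the algorithm

The direction of [4] draws on Livieris et al. [6], Stanimirović et al. [9] and Liu and Feng [5]. It can be written as

$$d_0=-F_0,\qquad d_k=-F_k+\beta_k\left(s_{k-1}-\frac{F_k^Ts_{k-1}}{\|F_k\|^2}F_k\right),\quad k\ge1. \tag{2.1}$$

To define $\beta_k$, fix $r\in(0,1)$, put $w_k=F(z_{k-1})-F_{k-1}+rs_{k-1}$, and form the four quotients

$$\beta_k^{DY}=\frac{\|F_k\|^2}{d_{k-1}^Tw_k},\quad
\beta_k^{HS}=\frac{F_k^Tw_k}{d_{k-1}^Tw_k},\quad
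\beta_k^{CD}=\frac{\|F_k\|^2}{-d_{k-1}^TF_{k-1}},\quad
\beta_k^{LS}=\frac{F_k^Tw_k}{-d_{k-1}^TF_{k-1}}. \tag{2.2}$$

Then

$$\beta_k=\max\Big\{\lambda_k\beta_k^{DY}+(1-\lambda_k)\max\{\beta_k^{HS},0\},\ \ 0,\ \ \min\{\beta_k^{LS},\beta_k^{CD}\}\Big\}, \tag{2.3}$$

where $\lambda_k\in[0,1]$. In [4] the weight $\lambda_k$ comes from the memoryless BFGS update (see Remark 4.3). We allow any choice in $[0,1]$.

**Algorithm 2.1** (MBCG [4]). Choose $x_0\in\Omega$ and $\sigma,r,\rho\in(0,1)$. For $k=0,1,\dots$:

1. Stop if $F_k=0$. Otherwise form $d_k$ from (2.1)–(2.3).
2. Let $\alpha_k$ be the first $\alpha$ among $1,\rho,\rho^2,\dots$ for which
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.4}$$
3. Put $z_k=x_k+\alpha_kd_k$. Stop if $z_k$ solves (1.1). Otherwise form $x_{k+1}$ from (1.3).

The vector in parentheses in (2.1) is the component of $s_{k-1}$ orthogonal to $F_k$. Hence

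$$-F_k^Td_k=\|F_k\|^2,\qquad \|F_k\|\le\|d_k\|\le\|F_k\|+|\beta_k|\,\|s_{k-1}\|, \tag{2.5}$$

with the last term absent for $k=0$. By (1.2) and (2.5), the two denominators in (2.2) satisfy

$$d_{k-1}^Tw_k\ge r\,d_{k-1}^Ts_{k-1}\ge r\|F_{k-1}\|\,\|s_{k-1}\|,\qquad -d_{k-1}^TF_{k-1}=\|F_{k-1}\|^2, \tag{2.6}$$

so they are positive. The line search is finite, since as $\alpha\to0$ the left side of (2.4) tends to $\|F_k\|^2>0$ and the right side tends to $0$.

As in [4], the convergence statements concern runs that generate an infinite sequence. In such a run $F_k\ne0$ and $F(z_k)\neq0$ for all $k$. (Formula (1.3) is undefined if $z_k$ is a zero of $F$ outside $\Omega$. One may avoid this by rejecting such trial points in Step 2, and all proofs below hold unchanged under that convention.)

Our proof is motivated by the following notion. Call step $k$ **short** if

$$\|s_k\|<\|F_k\|.$$

We shall see that $s_k\to0$, so late steps that are not short already have small residuals. A short step has two useful properties: its line search must have backtracked, and the two denominators at the next iteration have a common lower bound.

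## 3. Global convergence

**Assumption 3.1.** *The mapping $F$ is continuous and monotone on $\mathbb R^n$, and the solution set $\Omega^*$ of (1.1) is nonempty.*

Throughout this section Assumption 3.1 holds, and $\{x_k\}$ is an infinite sequence generated by Algorithm 2.1. Put $z_k'=x_k+s_k/\rho$.

**Lemma 3.2.** *If steps $k-1$ and $k$ are short, then*

$$\|F_{k-1}\|\,\|F_k\|\le a_kb_k, \tag{3.1}$$

*where*

$$a_k=\|F_{k-1}\|+\frac{\|F_k\|+\|w_k\|}{r},\qquad b_k=\|F(z_k')-F_k\|+\frac{\sigma}{\rho}\|F(z_k')\|\,\|s_k\|.$$

*Proof.* Since step $k-1$ is short, both denominators in (2.6) are at least $r\|F_{k-1}\|\|s_{k-1}\|$. So each quotient in (2.2) has absolute value at most

$$\frac{\|F_k\|(\|F_k\|+\|w_k\|)}{r\|F_{k-1}\|\,\|s_{k-1}\|}.$$

Maxima, minima and convex combinations preserve this bound, so it holds for $|\beta_k|$ too. Then (2.5) gives

$$\|F_{k-1}\|\,\|d_k\|\le a_k\|F_k\|. \tag{3.2}$$

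Since step $k$ is short, $\alpha_k\|d_k\|<\|F_k\|\le\|d_k\|$. Thus $\alpha_k<1$, and the trial value $\alpha_k/\rho$ was rejected. By (2.4), $-F(z_k')^Td_k\le\frac{\sigma}{\rho}\|F(z_k')\|\|s_k\|\|d_k\|$, and so

$$\|F_k\|^2=(F(z_k')-F_k)^Td_k-F(z_k')^Td_k\le b_k\|d_k\|. \tag{3.3}$$

Multiply (3.2) by (3.3) and cancel $\|F_k\|\|d_k\|$. □

The next lemma is the standard estimate for the projection step. It goes back to [8, 10] and also appears in [4, Lemma 3.4].

**Lemma 3.3.** *For every $x^*\in\Omega^*$ and $k\ge0$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\sigma^2\|s_k\|^4. \tag{3.4}$$

*In particular, $\{x_k\}$ is bounded and $s_k\to0$.*

*Proof.* Condition (2.4) says that $t_k\ge\sigma\|s_k\|^2$. Monotonicity gives $u_k^T(z_k-x^*)\ge0$, that is, $u_k^T(x_k-x^*)\ge t_k$. Since $P_\Omega$ is nonexpansive and fixes $x^*$,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-t_ku_k\|^2\le\|x_k-x^*\|^2-t_k^2.$$

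This proves (3.4), and summing it gives $\sum_k\|s_k\|^4<\infty$. □

**Theorem 3.4.** *Under Assumption 3.1, every infinite sequence $\{x_k\}$ generated by Algorithm 2.1 satisfies*

$$\liminf_{k\to\infty}\|F_k\|=0. \tag{3.5}$$

*Moreover, $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* If $\|F_k\|\le\|s_k\|$ for infinitely many $k$, then (3.5) follows from $s_k\to0$. Otherwise (3.1) holds for all large $k$. By Lemma 3.3, the points $x_k,z_k,z_k'$ lie in a fixed closed ball, on which $F$ is bounded and uniformly continuous. Hence $\{a_k\}$ is bounded and $b_k\to0$. Therefore $\|F_{k-1}\|\|F_k\|\to0$, which gives (3.5).

By (3.5), the bounded sequence $\{x_k\}\subseteq\Omega$ has a cluster point $\bar x\in\Omega^*$. By (3.4), $\|x_k-\bar x\|$ is nonincreasing, so it tends to $0$. □

This completes the proof of [4, Theorem 3.5], without its Lipschitz hypothesis.

**Remark 3.5.** The proof in [4] uses the bound $d_{k-1}^Tw_k\ge M_1\|d_{k-1}\|$ with a constant $M_1>0$. This does not follow from the definition of $w_k$: it would force $\|w_k\|\ge M_1$, whereas $w_k\to0$ by Lemma 3.3. The valid bound (2.6) contains a factor $\|s_{k-1}\|$, which cancels against the same factor in (2.5).

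**Remark 3.6.** Two ingredients of Lemma 3.2 are well known. Examining the last rejected trial point is the usual way to analyze backtracking, as in [2, 3, 8]. Adding $rs_{k-1}$ to a difference of residuals to obtain the first bound in (2.6) is a device used, for example, by Zhang and Zhou [11]. What we add is the reduction to short steps and the product inequality (3.1).

## 4. Convergence rate

When $F$ is Lipschitz continuous, inequality (3.1) also gives a rate.

**Assumption 4.1.** *There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.*

Since $x_{k-1}\in\Omega$, formula (1.3) gives $\|x_k-x_{k-1}\|\le t_{k-1}$. Under Assumption 4.1 we therefore have

$$\|F_k-F_{k-1}\|\le Lt_{k-1}\le L\|s_{k-1}\|,\qquad \|w_k\|\le(L+r)\|s_{k-1}\|. \tag{4.1}$$

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. Fix $x^*\in\Omega^*$ and put $R=\|x_0-x^*\|$. There is a constant $C$, depending only on $L,R,r,\rho,\sigma$, such that*

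$$\|F_k\|\le C\max\{\|s_{k-1}\|,\|s_k\|\},\quad\forall k\ge1. \tag{4.2}$$

*Consequently $\sum_{k\ge1}\|F_k\|^4\le2C^4R^2/\sigma^2$, and $\min_{1\le j\le k}\|F_j\|=O(k^{-1/4})$.*

*Proof.* If step $k$ is not short, then $\|F_k\|\le\|s_k\|$. If step $k-1$ is not short, then $\|F_k\|\le(1+L)\|s_{k-1}\|$ by (4.1).

Suppose both steps are short. By (4.1), $\|F_k\|$ and $\|w_k\|$ are at most $(1+L)\|F_{k-1}\|$. By (3.4), $\|F_k\|\le LR$, so $\|F(z_k')\|\le\|F_k\|+L\|s_k\|/\rho\le(1+L/\rho)LR$. Thus $a_k\le A\|F_{k-1}\|$ and $b_k\le B\|s_k\|$, where

$$A=1+\frac{2(1+L)}{r},\qquad B=\frac L\rho\left(1+\sigma R\Big(1+\frac L\rho\Big)\right).$$

Now (3.1) gives $\|F_k\|\le AB\|s_k\|$. This proves (4.2) with $C=\max\{1+L,AB\}$. The remaining claims follow because (3.4) gives $\sum_k\|s_k\|^4\le R^2/\sigma^2$. □

**Remark 4.3.** In [4] the weight is declared to lie in $[0,1]$, as we have assumed. With $s=s_{k-1}$ and a constant $c>0$, it is given there by

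$$\lambda_k=\frac{s^TF_{k-1}}{\|F_{k-1}\|^2}\left[\frac{s^Tw_k}{\|s\|^2}-\frac1{\theta_k}\frac{\|w_k\|^2}{s^Tw_k}-1\right]+\left(\frac1{\theta_k}-1\right)\frac{w_k^TF_{k-1}}{\|F_{k-1}\|^2},\qquad\theta_k=c-\frac{F_k^Ts}{s^Tw_k},$$

with no explicit truncation to $[0,1]$. Under the hypotheses of [4], namely Assumptions 3.1 and 4.1, conclusion (3.5) also holds for every infinite run that uses this formula untruncated.

Indeed, (2.5), (2.6), (4.1) and Lemma 3.3 do not depend on $\lambda_k$. Suppose that $\|F_k\|\ge\varepsilon>0$ for all $k$. Monotonicity gives $-F_{k-1}^Ts\ge-F(z_{k-1})^Ts=t_{k-1}\|F(z_{k-1})\|$. So by (4.1), for large $k$,

$$-F_k^Ts\ge t_{k-1}\big(\|F(z_{k-1})\|-L\|s\|\big)\ge t_{k-1}\big(\varepsilon-2L\|s\|\big)\ge0,$$

and hence $\theta_k\ge c$. We also have $|s^TF_{k-1}|\le\|F_{k-1}\|^2$, $s^Tw_k\ge r\|s\|^2$ and $\|w_k\|\le(L+r)\|s\|$, so $\Lambda=\sup_k|\lambda_k|$ is finite. Lemma 3.2 then holds with $(1+2\Lambda)a_k$ in place of $a_k$. The proof of Theorem 3.4 now yields (3.5), a contradiction.

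## 5. Conclusion

For a continuous monotone mapping with a zero in $\Omega$, global convergence of MBCG follows from the standard projection estimate and the product inequality (3.1). The argument treats all branches of the hybrid parameter at once. It needs no Lipschitz constant, no uniform bound on the directions and no lower bound on the step lengths. For Lipschitz continuous mappings, the same inequality shows that the smallest residual norm in the first $k$ iterations is $O(k^{-1/4})$. The method itself is unchanged, and numerical experiments with it are reported in [4].

## References

[1] M.L.N. Gonçalves and T.C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases, preprint, *Optimization Online* (2021).

[2] K. Hamiss, M. Alshahrani and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570 (2026).

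[3] J. Jin, H. Wang and K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924 (2024).

[4] M. Koorapetse and P. Kaelo, A derivative-free conjugate gradient projection method based on the memoryless BFGS update, *Malaya J. Mat.*, 8(2) (2020), 502–509.

[5] J. Liu and Y. Feng, A derivative-free iterative method for nonlinear monotone equations with convex constraints, *Numer. Algor.*, 82 (2019), 245–262.

[6] I.E. Livieris, V. Tampakas and P. Pintelas, A descent hybrid conjugate gradient method based on the memoryless BFGS update, *Numer. Algor.*, 79(4) (2018), 1169–1185.

[7] Y. Ou and L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, *Numer. Algor.*, 93(4) (2023), 1639–1660.

[8] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in M. Fukushima and L. Qi (eds), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Springer, Boston, MA (1998), 355–369.

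[9] P.S. Stanimirović, B. Ivanov, S. Djordjević and I. Brajević, New hybrid conjugate gradient and Broyden–Fletcher–Goldfarb–Shanno conjugate gradient methods, *J. Optim. Theory Appl.*, 178 (2018), 860–884.

[10] C. Wang, Y. Wang and C. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, *Math. Meth. Oper. Res.*, 66 (2007), 33–46.

[11] L. Zhang and W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations, *J. Comput. Appl. Math.*, 196 (2006), 478–484.
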